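# On the Peak-Intensity Penalty of Evenly-Spaced Discrete Uniform Distributions in the IM/DD Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak-constrained Gaussian broadcast channel (BC) models optical downlinks with intensity modulation and direct detection (IM/DD). Zhang and Chaaban proposed to serve its users with evenly-spaced discrete uniform (ESDU) layers that add up to one ESDU constellation. This paper determines how much peak intensity an optimal code can save over that scheme, in the worst case over the noise levels and with time sharing allowed. For two users, the factor is exactly $\sqrt3$. The scheme with peak $\sqrt3A$ achieves the entire capacity region for peak $A$ at all noise levels, and no smaller factor has this property. For $L$ users, the factor is $(\kappa+o(1))\sqrt L$ as $L\to\infty$, where $\kappa\approx0.437$ is an explicit integral. Both lower bounds come from explicit inputs for channels with widely separated noise levels.

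## I. Introduction

An IM/DD transmitter emits a nonnegative signal of limited peak. Under this constraint, the optimal single-user input is discrete and has no known general formula [1], and the capacity region of the BC is usually studied through bounds. Chaaban, Rezki and Alouini [2] obtained an outer bound from the argument of Bergmans [3], and inner bounds from truncated Gaussian and discrete inputs. Zhang and Chaaban [4] proposed superposition coding with nested ESDU layers. They bounded its rates in closed form and found numerically that it improves on truncated Gaussian inputs.

The available guarantees for such layers are asymptotic or additive. Yang, Li and Wang [5] studied the limit in which the finest layer is continuous, and matched its rates to an outer bound at high signal-to-noise ratio (SNR). Their two-user comparison keeps the inner layer at a fixed fraction of the peak. Under an average-power constraint, uniform constellations achieve the Gaussian BC capacity region within a constant number of bits [6], [7]. An additive gap, however, says nothing about a receiver whose rate is below the gap. These results therefore do not tell how much brighter an ESDU transmitter must be to replace an optimal one.

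This paper studies the worst-case value $\gamma_L$ of that factor for $L$ users. We prove that

$$\gamma_2=\sqrt3,\qquad \lim_{L\to\infty}\frac{\gamma_L}{\sqrt L}=\kappa\triangleq-\sqrt{\frac{2}{\pi e}}\int_{-\infty}^{\infty}\mathsf Q(y)\ln\mathsf Q(y)\,dy\approx0.437 .$$

Thus, no two-user code improves on the exact rate region of the scheme in [4] by more than 2.39 dB of peak intensity, and some channels allow an improvement arbitrarily close to this. With many users, the possible improvement is unbounded, even if every receiver has arbitrarily high SNR. The high-SNR optimality of uniform layers therefore cannot hold uniformly over the boundary of the region. We are not aware of earlier bounds on $\gamma_L$ for $L\ge2$.

Sec. II defines the penalty, and Sec. III gives the main results. Sec. IV verifies the numerical inequalities used for two users, and Sec. V concludes.

*Notations:* Rates are in nats. The variable $Z$ is standard Gaussian and independent of all others, with density $\phi$ and tail function $\mathsf Q$. We set $\tau=\sqrt{2\pi e}$ and $b=2/\tau\approx0.48394$. The entropy power is $\mathsf P(Y)=e^{2h(Y)}/\tau^2$, and $\mathsf P(Y|U)=e^{2h(Y|U)}/\tau^2$.

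## II. Channel Model and Objective

Receiver $l\in\{1,\dots,L\}$ observes $Y_l=X+Z_l$, where $X\in[0,A]$, $Z_l\sim\mathcal N(0,\sigma_l^2)$ and $0<\sigma_1\le\dots\le\sigma_L$. The channel is degraded. Its capacity region $\mathcal C(A)$ is the closure of the set of nonnegative tuples with

$$R_l\le I(U_l;Y_l|U_{l+1}) \tag{1}$$

for some Markov chain $U_L-\dots-U_2-U_1=X$, where $U_{L+1}$ is constant [8, Ch. 5].

In particular, let $X=X_1+\dots+X_L$ have independent layers, and put $S_l=X_1+\dots+X_l$ and $S_0=0$. Successive cancellation then achieves

$$R_l\le I(S_l;S_l+Z_l)-I(S_{l-1};S_{l-1}+Z_l). \tag{2}$$

The *ESDU scheme* picks a spacing $\Delta>0$ and integers $K_l\ge1$ with product $K\ge2$, such that $(K-1)\Delta\le A$. It takes $X_l$ uniform on $K_1\cdots K_{l-1}\Delta\cdot\{0,\dots,K_l-1\}$. Every $S_l$ is then ESDU with spacing $\Delta$. For $L=2$ and $(K-1)\Delta=A$, this is the scheme of [4].

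Let $\mathcal E(A)$ be the closed convex hull of the nonnegative tuples that satisfy (2) for some ESDU scheme. It contains the inner bound of [4] and, as $K_1\to\infty$, the peak-constrained inner bound of [5]. Our objective is the *peak-intensity penalty*

$$\gamma_L=\inf\{\gamma:\ \mathcal C(A)\subseteq\mathcal E(\gamma A)\text{ for all }A,\sigma_1,\dots,\sigma_L\}.$$

## III. Penalty of the ESDU Scheme

### A. Useful Point-to-Point Bounds

We use three known results. The conditional entropy power inequality [3], [8] states that

$$\mathsf P(Y+\sigma Z|U)\ge\mathsf P(Y|U)+\sigma^2. \tag{3}$$

McKellips' bound [9], [10] states that, if $X$ lies in an interval of length $A$, then

$$\sqrt{\mathsf P(X+\sigma Z)}\le\sigma+A/\tau. \tag{4}$$

Costa's theorem [11] states that $t\mapsto\mathsf P(X+\sqrt tZ)$ is concave.

Let $u(w)=I(V;V+Z)$ for $V$ uniform on $[0,w]$. Let $N(x)=e^{2u(\sqrt{12x})}$, which is the output entropy power when $V$ has variance $x$. Note that $N(x)\le1+x$.

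**Lemma 1** (Continuous uniform input).

(a) $u(w)=\ln(w/\tau)+D(w)/w$, where $D\ge0$ is concave and increases to $\tau\kappa$.

(b) $wu'(w)\ge\max\{1-\tau\kappa/w,\ (1+\tau/w)^{-2}\}$.

(c) $N'(x)\ge0.85$ for $x\le5$, and $N(x)\ge3b^2xe^{1/\sqrt x}$ for $x\ge1$.

*Proof:* See Appendix A. ∎

The next lemma bounds the rate of an arbitrary input in terms of how far it stays from the two extreme intensities.

**Lemma 2** (Arbitrary input). Let $X\in[-1,1]$, $\varepsilon=1-\mathbb E[X^2]$ and $v=1/(1+\varepsilon+\varepsilon^2)$. For all $\sigma>0$:

(a) $\mathsf P(X+\sigma Z)\le\sigma^2N(v/\sigma^2)$.

(b) $\mathsf P(X+\sigma Z)\le\sigma^2+\mathsf B(\varepsilon,\sigma)$, where

$$\mathsf B(\varepsilon,\sigma)=\min\{1,\ (b+\sigma)^2-\sigma^2,\ e^2(b\varepsilon+\sigma)^2-\sigma^2\}.$$

(c) For all $\Lambda\ge1$,

$$\sigma^2N(\Lambda/\sigma^2)-\mathsf P(X+\sigma Z)\ge\mathsf M(\Lambda,\varepsilon)\triangleq\min\{0.85(\Lambda-v),\ 0.23+0.68(\Lambda-1)\}.$$

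*Proof:* See Appendix B. ∎

**Remark 1.** Since $v\le1$, part (a) shows that the uniform input on $[0,\sqrt3A]$ is at least as good as every input on $[0,A]$, at every SNR. The margin in part (c) does not depend on $\sigma$. This will remove $\sigma_2$ from the two-user problem.

Let $I_k(\delta)$ be the rate of a $k$-point ESDU input with spacing $\delta$ in unit-variance noise. Define

$$z(\delta)=\frac{\delta}{\tau}\Big(\sum_{n\in\mathbb Z}e^{-4\pi^2n^2/\delta^2}\Big)^{-1}.$$

**Lemma 3** (ESDU input).

(a) $I_k(\delta)\ge\ln k+(1-1/k)\ln z(\delta)$.

(b) If $k$ divides $K$, then $I_K(\delta)-I_k(\delta)\ge u(K\delta)-u(k\delta)$.

*Proof:* See Appendix C. ∎

**Remark 2.** For $k=5$ and $\delta=2.5$, part (a) gives 1.737 bits. The lower bound and the true rate plotted in [4, Fig. 1(c)] for this input are 1.681 and 1.740 bits.

### B. Two Users

The following lemma selects the constellation.

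**Lemma 4** (Choice of constellation). For every $\sigma>0$, there exist an integer $K\ge4$, a number $s\in(0,\sigma]$ and a number $\alpha>0$ with the following properties. Put

$$\Delta=\frac{2\sqrt3}{K-1},\qquad \delta=\frac\Delta s,\qquad \Lambda=\frac{K^2}{(K-1)^2},\qquad Q_k=1+\frac{k^2\delta^2}{12}.$$

Then, for all consecutive divisors $k<k'$ of $K$ and all $t,\varepsilon\in[0,1]$,

$$(1-t)Q_k+tQ_{k'}\le(1+\alpha)\,e^{2(1-t)I_k(\delta)+2tI_{k'}(\delta)}, \tag{5}$$

$$\alpha\big(\mathsf B(\varepsilon,\sigma)+s^2\big)\le\mathsf M(\Lambda,\varepsilon). \tag{6}$$

*Proof:* See Sec. IV. ∎

**Theorem 1** (Two-user penalty). For $L=2$ and all $A,\sigma_1,\sigma_2$, we have $\mathcal C(A)\subseteq\mathcal E(\sqrt3A)$. For each $\gamma<\sqrt3$, there is a two-user channel with $\mathcal C(A)\not\subseteq\mathcal E(\gamma A)$. Hence $\gamma_2=\sqrt3$.

*Proof:* After scaling and shifting, $A=2$ and $X\in[-1,1]$.

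*Sufficiency of $\sqrt3$.* Let $R_1=I(X;Y_1|U)$ and $R_2=I(U;Y_2)$, and define $\varepsilon$ and $v$ as in Lemma 2. Put $p=\sigma_1^2(e^{2R_1}-1)$, so that $\mathsf P(Y_1|U)=\sigma_1^2+p$. By (3), $\mathsf P(Y_2|U)\ge\sigma_2^2+p$. Together with $R_2\le I(U;Y_1)$, this gives

$$e^{2R_2}(\sigma_i^2+p)\le\mathsf P(Y_i),\qquad i=1,2. \tag{7}$$

Take $K,s,\alpha$ from Lemma 4 with $\sigma=\sigma_1$. Since $s\le\sigma_1$ and $R_2\ge0$, inequality (7), Lemma 2(b) and (6) give

$$\alpha e^{2R_2}(s^2+p)\le\alpha\big(\mathsf P(Y_1)-\sigma_1^2+s^2\big)\le\mathsf M(\Lambda,\varepsilon). \tag{8}$$

In particular, $\alpha(s^2+p)\le\Lambda-v$. Also, $p\le\mathsf P(Y_1)-\sigma_1^2\le1-\varepsilon\le v$. Hence

$$(1+\alpha)(s^2+p)\le s^2+\Lambda=s^2Q_K,$$

and (5) with $k'=K$ and $t=1$ yields $\frac12\ln(1+p/s^2)\le I_K(\delta)$. As $I_1(\delta)=0$, there are consecutive divisors $k<k'$ of $K$ and a number $t\in[0,1]$ with

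$$(1-t)I_k(\delta)+tI_{k'}(\delta)=\tfrac12\ln(1+p/s^2). \tag{9}$$

Use the $K$-point constellation with spacing $\Delta$, whose peak is $2\sqrt3$. Take $K_1=k$ for a fraction $1-t$ of the time, and $K_1=k'$ otherwise.

Equation (9) is the rate that receiver 1 would obtain at noise level $s$. By (3), conditioned on the time-sharing variable, its rate at noise level $\sigma_1$ is at least $\frac12\ln(1+p/\sigma_1^2)=R_1$.

For receiver 2, put $q=((1-t)k^2+tk'^2)\Delta^2/12$. Lemma 3(b), the bound $N(x)\le1+x$ and concavity of the logarithm show that its rate is at least

$$\frac12\ln\frac{\sigma_2^2N(\Lambda/\sigma_2^2)}{\sigma_2^2+q}.$$

By (5) and (9), $q\le p+\alpha(s^2+p)$. Therefore (7), (8) and Lemma 2(c) give

$$e^{2R_2}(\sigma_2^2+q)\le\mathsf P(Y_2)+\mathsf M(\Lambda,\varepsilon)\le\sigma_2^2N(\Lambda/\sigma_2^2).$$

So receiver 2 obtains at least $R_2$.

*Necessity of $\sqrt3$.* Fix $\sigma_2$ and let $\sigma_1\to0$. Put $\ell=\ln(1/\sigma_1)$, $r_1=R_1/\ell$ and $r_2=2\sigma_2^2R_2$. An ESDU scheme with peak at most $2\gamma$ satisfies

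$$R_1\le\min\{\ln K,\ \ln(1+\gamma b/\sigma_1)\},\qquad r_2\le\operatorname{Var}X\le\frac{\gamma^2(K+1)}{3(K-1)}.$$

If $K\le\ell$, then $r_1=o(1)$ and $r_2\le\gamma^2$. If $K>\ell$, then $r_1\le1+o(1)$ and $r_2\le\gamma^2/3+o(1)$. Thus

$$\tfrac23r_1+r_2/\gamma^2\le1+o(1) \tag{10}$$

holds uniformly over all such schemes, and hence on $\mathcal E(2\gamma)$.

Now take $X_1$ uniform on $[-1/\ell,1/\ell]$ and $X_2$ uniform on $\{\pm(1-1/\ell)\}$. Their sum lies in $[-1,1]$. In (2), we have $R_1\ge\ln(b/(\ell\sigma_1))$, so $r_1\ge1-o(1)$. The rate $R_2$ tends to that of equiprobable inputs $\pm1$, which is $(1+o(1))/(2\sigma_2^2)$ as $\sigma_2\to\infty$. If these pairs all lie in $\mathcal E(2\gamma)$, then (10) forces $2/3+1/\gamma^2\le1$, that is, $\gamma\ge\sqrt3$. ∎

**Remark 3.** The first part uses one constellation, chosen from $A/\sigma_1$ alone, and shares time between only two of its factorizations. The second part also shows a loss in rate at equal peak. By (10) with $\gamma=1$, the ESDU scheme attains at most a fraction $3/5+o(1)$ of the rate pair in the example.

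### C. Many Users

The sharp edges of a uniform layer of width $w$ cost the next weaker receiver a rate of order $\sigma/w$. A Gaussian layer costs only order $\sigma^2/w^2$. The next theorem shows how this difference accumulates over the layers.

**Theorem 2** (Many-user penalty). $\gamma_L=(\kappa+o(1))\sqrt L$ as $L\to\infty$. The lower bound remains valid if $A/\sigma_L$ is required to be arbitrarily large.

*Proof:* The upper bound is proved in Appendix D. For the lower bound, let $\sigma_l=\rho^l$ with $\rho>1$. With equality in (2),

$$\sum_{l=1}^L lR_l=L\,I(X;Y_L)+\sum_{l=1}^{L-1}\Phi_l(S_l), \tag{11}$$

where $\Phi_l(S)=l\,I(S;S+Z_l)-(l+1)I(S;S+Z_{l+1})$.

*ESDU layers.* Define

$$T_l=\sup_{w>0}\{l\ln(w/\tau)-(l+1)u(w)\}.$$

We claim that $\Phi_l(S)\le l\ln\rho+T_l+o(1)$ as $\rho\to\infty$, uniformly over ESDU variables $S$.

Let $S$ have $k$ points and spacing $\delta\sigma_{l+1}$, and fix $\eta>0$. If $\delta\ge\eta$, then $I_k(\delta)\ge I_k(\eta)\ge\ln k-|\ln z(\eta)|$. So $\Phi_l(S)\le(l+1)|\ln z(\eta)|$, which is bounded in $\rho$. If $\delta<\eta$, put $w=k\delta$. By (4) and Lemma 3(b),

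$$\Phi_l(S)\le l\ln\rho+\big[l\ln(1/\rho+w/\tau)-(l+1)u(w)\big]+(l+1)u(\eta).$$

The bracket tends to $-\infty$ uniformly on $w\le\rho^{-1/2}$. For larger $w$, it is at most $T_l+l\ln(1+\tau\rho^{-1/2})$. Letting $\rho\to\infty$ and then $\eta\to0$ proves the claim.

By Lemma 1(a), the expression that defines $T_l$ equals

$$-\ln(w/\tau)-(l+1)D(w)/w=-lD(w)/w-u(w).$$

Fix $w_0>0$ and put $\kappa_0=D(w_0)/\tau$. For $w\ge w_0$, use $D(w)\ge\tau\kappa_0$ and maximize the left side over $w$. This gives the bound $-\ln(e\kappa_0(l+1))$. For $w\le w_0$, the right side is at most $-lD(w_0)/w_0$ by concavity of $D$, which is smaller for large $l$. Since $\ln L!\ge L\ln L-L$, it follows that

$$\sum_{l<L}T_l\le-L\ln(\kappa_0L)+C_0,$$

where $C_0$ depends only on $w_0$. Thus, for each $L$, we can fix $\rho$ so large that, for all $A$, every tuple in $\mathcal E(\gamma A)$ satisfies

$$\sum_l lR_l\le L\ln\Big(1+\frac{\gamma A}{\tau\sigma_L}\Big)+\binom L2\ln\rho-L\ln(\kappa_0L)+C_0+1. \tag{12}$$

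*A better input.* Choose independent Gaussian layers $X_1,\dots,X_{L-1}$ such that $S_l\sim\mathcal N(0,l\sigma_{l+1}^2)$. Then

$$\Phi_l(S_l)\ge l\ln\rho+\tfrac l2\ln l-\tfrac{l+1}2\ln(l+1).$$

Condition each of these layers on $|X_l|\le\sqrt A$, and take $X_L$ uniform on $[L\sqrt A,\,A-L\sqrt A]$. The input then lies in $[0,A]$. As $A\to\infty$, the truncation changes each $\Phi_l$ by $o(1)$. Using $h(Y_L)\ge h(X_L)$ in (11) and telescoping, we obtain a tuple in $\mathcal C(A)$ with

$$\sum_l lR_l\ge L\ln\frac{A}{\tau\sigma_L}+\binom L2\ln\rho-\frac L2\ln L-o(1).$$

Comparison with (12) as $A\to\infty$ gives $\gamma_L\ge\kappa_0\sqrt L\,e^{-(C_0+1)/L}$. Let $L\to\infty$ and then $w_0\to\infty$, so that $\kappa_0\to\kappa$. ∎

## IV. Numerical Verification

This section proves Lemma 4. We first reduce (5) and (6) to finitely many evaluations of explicit functions.

### A. Reduction

Write $z=z(\delta)$. By Lemma 3(a), $e^{2I_k(\delta)}\ge n_k\triangleq k^2z^{2-2/k}$. For $x>0$ and all real $y$, we have $(1+y)e^{-xy}\le e^{x-1}/x$. Taking $y=t(Q_{k'}/Q_k-1)$ shows that (5) holds for all $t$ if

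$$\frac{Q_k}{n_k}\,\frac{e^{x-1}}{x}\le1+\alpha,\qquad x=\frac{\ln(n_{k'}/n_k)}{Q_{k'}/Q_k-1}>0. \tag{13}$$

The function $\mathsf B$ is nondecreasing in $\sigma$. On a range $[s,\bar\sigma]$, it therefore suffices to check (6) at $\sigma=\bar\sigma$. The last two terms in the definition of $\mathsf B$ agree at

$$\varepsilon_*=1/e-(1-1/e)\sigma/b.$$

The function $\mathsf M$ is nondecreasing and concave in $\varepsilon$, because $v''=6\varepsilon(1+\varepsilon)v^3\ge0$. If $\varepsilon_*\le0$, then $\mathsf B$ is constant in $\varepsilon$, and only $\varepsilon=0$ needs checking. Otherwise $\mathsf B<1$, and $\mathsf B$ is convex on $[0,\varepsilon_*]$ and constant afterwards. In this case only $\varepsilon=0$ and $\varepsilon=\varepsilon_*$ need checking.

### B. The Range $\sigma\ge0.09$

Table I gives the parameters. In each row, $s$ is the left endpoint of the range. The fourth column is the largest left side of (13) over consecutive divisors of $K$. Left sides are rounded up, and right sides are rounded down.

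**Table I.** Parameters for Lemma 4.

| Range of $\sigma$ | $K$ | $z\approx$ | max in (13) | $\alpha$ | (6) at $\varepsilon=0$ | (6) at $\varepsilon_*$ |
|---|---|---|---|---|---|---|
| $[0.47,\infty)$ | 4 | 0.5928 | 1.520 | 0.530 | $0.648\le0.661$ | not needed |
| $[0.31,0.47]$ | 6 | 0.5404 | 1.456 | 0.460 | $0.362\le0.374$ | not needed |
| $[0.26,0.31]$ | 6 | 0.6399 | 1.614 | 0.617 | $0.372\le0.374$ | not needed |
| $[0.22,0.26]$ | 8 | 0.5438 | 1.508 | 0.510 | $0.245\le0.260$ | $0.273\le0.284$ |
| $[0.18,0.22]$ | 8 | 0.6582 | 1.656 | 0.660 | $0.226\le0.260$ | $0.317\le0.328$ |
| $[0.13,0.18]$ | 12 | 0.5848 | 1.608 | 0.610 | $0.137\le0.161$ | $0.260\le0.272$ |
| $[0.09,0.13]$ | 16 | 0.6178 | 1.672 | 0.680 | $0.079\le0.117$ | $0.251\le0.280$ |

### C. The Range $\sigma<0.09$

Let $K$ be the smallest integer of the form $m2^j$, with $m\in\{4,5,6,7\}$ and $j\ge2$, for which $\Delta\le2.5\sigma$. Set $s=\Delta/2.5$ and $\alpha=0.82$. Then $\delta=2.5$ and $z\approx0.60275$.

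For $(k,k')=(1,2)$, the left side of (13) is below 1.54. For $k\ge2$, we have $12/(k\delta^2)\le0.96<2\ln(1/z)$, and hence

$$\frac{Q_k}{n_k}=\frac{\delta^2}{12z^2}\Big(1+\frac{12}{k^2\delta^2}\Big)z^{2/k}\le\frac{\delta^2}{12z^2}<1.434.$$

The divisors of $K$ include $1,2,4,m,2m,\dots,K$, so $k'\le2k$ and $Q_{k'}\le4Q_k$. The weighted arithmetic mean of $Q_k$ and $Q_{k'}$ thus exceeds their weighted geometric mean by a factor of at most $\max_t(1+3t)4^{-t}<1.264$. Since $1.434\cdot1.264<1.82$, (5) follows.

The value $K=16$ has $\Delta>2.5\sigma$, and successive candidates for $K-1$ have ratio at most $19/15$. Therefore $\Delta>1.97\sigma$, and $\Lambda-1\ge\Delta/\sqrt3>1.13\sigma$. We check (6) using $s\le\sigma$.

- At $\varepsilon=0$, the left side is at most $0.82e^2\sigma^2<0.55\sigma$. The right side is at least $0.96\sigma$.
- At $\varepsilon_*$, the left side is at most $0.82(b+\sigma)^2<0.193+0.87\sigma$. Here $\varepsilon_*>1/4$, so $1-v>0.238$. The right side is at least $\min\{0.202+0.96\sigma,\ 0.23+0.76\sigma\}$, which is larger.

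This proves Lemma 4.

## V. Conclusions and Open Questions

The worst-case peak-intensity penalty of ESDU superposition with time sharing is $\sqrt3$ for two users and $(\kappa+o(1))\sqrt L$ for $L\to\infty$ users. The two losses have different causes. With two users, a fine constellation leaves a very weak receiver only one third of the variance of on-off keying. With many users, the edge losses of the uniform layers add up.

Both examples use widely separated noise levels, and the exact penalty under a bound on $\sigma_L/\sigma_1$ remains open. So does the exact value of $\gamma_L$ for each $L\ge3$. We also do not know whether the two-user scheme always attains the fraction $3/5$ of Remark 3.

## Appendix A: Proof of Lemma 1

The output density is $f_w/w$, where $f_w(y)=\mathsf Q(y-w)-\mathsf Q(y)\in(0,1)$. This gives the formula in (a) with $D(w)=-\int f_w\ln f_w$. Symmetry about $w/2$ and dominated convergence give $D(w)\to-2\int\mathsf Q\ln\mathsf Q=\tau\kappa$. Differentiating once with respect to each endpoint of the input interval gives

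$$D''(w)=-\int\frac{\phi(y)\phi(y-w)}{f_w(y)}\,dy<0.$$

A nonnegative concave function on $(0,\infty)$ is nondecreasing, so (a) follows.

Put $x=w^2/12$ and $J=1-wu'(w)=D/w-D'$. Then $J\le D/w\le\tau\kappa/w$, which is the first bound in (b). Moreover,

$$N(x)=3b^2xe^{2D/w},\qquad xN'(x)/N(x)=1-J. \tag{14}$$

For a unit-variance uniform $V$, we have $N(x)=x\,\mathsf P(V+Z/\sqrt x)$. So $N$ is the perspective of a concave function, by Costa's theorem, and is itself concave. Since $N(x)\ge3b^2x$ for all $x$, this implies $N'\ge3b^2$. By (4), $N\le(1+w/\tau)^2$. As $3b^2x=w^2/\tau^2$, (14) gives the second bound in (b).

Concavity and $N(0)=1$ also give $xN'\le N-1$, so $J\ge1/N\ge1/(1+x)$. Hence $wJ\ge\sqrt3$ at $x=1$. Since $(wJ)'=-wD''>0$, we obtain $D/w\ge J\ge1/(2\sqrt x)$ for $x\ge1$. With (14), this proves the second claim in (c).

At $x=5$, (4) gives $J\le D/w\le\ln(1+\tau/\sqrt{60})<1/2$. The function $e^{2J}(1-J)$ increases on $[0,1/2]$, so

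$$N'(5)\ge3b^2e^{2J}(1-J)\ge3b^2e^{1/\sqrt5}\Big(1-\frac1{2\sqrt5}\Big)>0.853.$$

Concavity extends this bound to $x\le5$.

## Appendix B: Proof of Lemma 2

*Part (a).* We compare entropies through Gibbs' inequality and a convex order, an idea used for instance in [12]. The required convexity is an instance of the Griffiths–Hurst–Sherman inequality [13], which we check directly.

Let $V$ be uniform on $[-a,a]$, where $a=\sqrt{3v}\ge1$, and let $e^{-F}$ be the density of $V+\sigma Z$. Let $p_y$, $m$ and $\mu_3$ be the density, mean and third central moment of $V$ given $V+\sigma Z=y$. Then

$$F'(y)=(y-m)/\sigma^2,\qquad F'''(y)=-\mu_3/\sigma^6.$$

Let $y\ge0$. Since $p_y$ is a Gaussian density centered at $y$ and truncated to $[-a,a]$, we have $0\le m\le y$. So $g(t)=p_y(m+t)-p_y(m-t)$ is nonnegative for $0<t<a-m$ and nonpositive for $t>a-m$. As $\int_0^\infty tg(t)\,dt=0$,

$$\mu_3=\int_0^\infty t\big(t^2-(a-m)^2\big)g(t)\,dt\le0.$$

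Thus $F'$ and $F'''$ are odd and nonnegative on $[0,\infty)$. Gaussian convolution preserves this property, so it also holds for $\psi'$ and $\psi'''$, where $\psi(x)=\mathbb E F(x+\sigma Z)$. Hence $\psi'(x)/x$ is nonnegative and nondecreasing for $x>0$. In other words, $\psi$ is a nondecreasing convex function of $x^2$.

For $t\in[0,1]$, we have $\mathbb E(X^2-t)^+\le(1-\varepsilon)(1-t)$ and $\mathbb E(V^2-t)^+=v-t+2t^{3/2}/(3a)$. Therefore

$$\mathbb E(V^2-t)^+-\mathbb E(X^2-t)^+\ge v-1+\varepsilon+\Big(\frac{2t^{3/2}}{3a}-\varepsilon t\Big)\ge v-1+\varepsilon-\varepsilon^3v=0,$$

where the parenthesis is minimized at $\sqrt t=\varepsilon a$. The comparison is trivial for $t>1$. Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(\,\cdot-t)^+$. Gibbs' inequality now gives

$$h(X+\sigma Z)\le\mathbb E\psi(X)\le\mathbb E\psi(V)=h(V+\sigma Z).$$

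*Part (b).* The first two bounds are the variance bound and (4). For the third, put $W=(1-|X|)/\sigma\ge0$, whose mean is at most $d=\varepsilon/\sigma$. Conditioning on the sign of $X$ gives $h(X+\sigma Z)\le\ln(2\sigma)+h(W+Z)$. It therefore suffices to show that

$$e^{h(W+Z)-1}\le d+\tau/2. \tag{15}$$

A bound of this form appears in [14]. We prove (15) with a test density in the style of [9].

Put $\mu=\mathbb E|Z|$, $\beta=d+2\mu$ and $r=\mu/\beta$. Define $f$ by

$$-\ln f(y)=\frac y\beta+\mathbf 1_{\{y<0\}}\Big[\frac{|y|-\mu}{\beta}+\frac{y^2-1}2\Big].$$

Its integral is $\beta+(\tau/2)e^{r}$. Given $W$ and the event $W+Z<0$, the variable $|W+Z|$ is stochastically smaller than $|Z|$. The bracket thus has nonpositive conditional mean. Gibbs' inequality and $d/\beta=1-2r$ give

$$e^{h(W+Z)-1}\le\beta e^{-2r}+(\tau/2)e^{-r}.$$

The inequality $r\le\sinh r$ gives $\beta e^{-2r}\le d+2\mu(1-e^{-r})$. Since $2\mu<\tau/2$, (15) follows.

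*Part (c).* If $\Lambda/\sigma^2\le5$, part (a) and Lemma 1(c) give the lower bound $0.85(\Lambda-v)$. Otherwise, (4) and Lemma 1(c) give the lower bound

$$3b^2\Lambda e^{\sigma/\sqrt\Lambda}-(b+\sigma)^2.$$

This is concave in $\sigma\in[0,\sqrt{\Lambda/5}]$, because $3b^2e^{1/\sqrt5}<2$. At the left endpoint, it exceeds $0.46+0.70(\Lambda-1)$. At the right endpoint, it equals

$$\big(3b^2e^{1/\sqrt5}-\tfrac15\big)\Lambda-2b\sqrt{\Lambda/5}-b^2\ge0.231+0.682(\Lambda-1),$$

where we used $\sqrt\Lambda\le(1+\Lambda)/2$. This proves (c).

## Appendix C: Proof of Lemma 3

*Part (a).* Put $\phi_i(y)=\phi(y-i\delta)$, $f_k=\phi_1+\dots+\phi_k$ and $\chi(t)=t\ln t$. Then

$$H_k\triangleq k\big(\ln k-I_k(\delta)\big)=\int\Big[\chi(f_k)-\sum_{i=1}^k\chi(\phi_i)\Big].$$

By translation invariance,

$$H_{k+1}-H_k=\int\big[\chi(f_k+\phi_0)-\chi(f_k)-\chi(\phi_0)\big].$$

This is nondecreasing in $k$, since $\chi$ is convex and $f_k$ increases with $k$. As $H_1=0$, it follows that $H_k/(k-1)\le H_n/(n-1)$ for $n\ge k\ge2$.

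Jensen's inequality, applied as in [4], [15], bounds the output entropy of the $n$-point input from below by $-\ln\int(f_n/n)^2$. By Poisson summation,

$$\int f_n^2\le\frac{n}{2\sqrt\pi}\sum_{j\in\mathbb Z}e^{-j^2\delta^2/4}=\frac{n}{\tau z(\delta)}.$$

Hence $H_n\le-n\ln z(\delta)$. Letting $n\to\infty$ gives $H_k\le-(k-1)\ln z(\delta)$.

*Part (b).* We use the dithering argument of [4], [16]. Write the $K$-point input as $X_1+X_2$, where $X_1$ is the $k$-point fine layer. Let $V$ be independent and uniform on $[0,\delta]$. By data processing,

$$I_K(\delta)-I_k(\delta)=I(X_2;X_1+X_2+Z)\ge I(X_2;X_1+X_2+V+Z)=u(K\delta)-u(k\delta).$$

## Appendix D: Upper Bound in Theorem 2

We measure a uniform layer of length $\tau\omega$ by its *width* $\omega$. Consider widths $0=\omega_0<\omega_1\le\dots\le\omega_L$ such that $\omega_l/\omega_{l-1}$ is an integer for $l\ge2$. Take $\Delta=\tau\omega_1/K_1$ and let $K_1\to\infty$. By Lemma 3(b), the tuple of rates

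$$u(\tau\omega_l/\sigma_l)-u(\tau\omega_{l-1}/\sigma_l) \tag{16}$$

lies in $\mathcal E(\tau\omega_L)$. Users with zero rate are given $K_l=1$ and ignored. The next lemma uses time sharing to handle ratios that are not integers.

**Lemma 5** (Rounding). Let $0=\omega_0<\omega_1<\dots<\omega_n$. There are finitely valued random widths $0=\tilde\omega_0<\tilde\omega_1\le\dots\le\tilde\omega_n=\omega_n$, with integer ratios $\tilde\omega_j/\tilde\omega_{j-1}$ for $j\ge2$, that have the following property. For every $\sigma>0$, the rate $G_j=\mathbb E[u(\tau\tilde\omega_j/\sigma)-u(\tau\tilde\omega_{j-1}/\sigma)]$ satisfies

$$G_j\ge\int_{\omega_{j-1}}^{\omega_j}\Big(1+\frac{2\sigma}{\omega}\Big)^{-2}\frac{d\omega}\omega\qquad(j\ge1), \tag{17}$$

$$G_j\ge\ln\frac{\omega_j}{\omega_{j-1}}-\kappa\sigma\sqrt{\omega_{j-1}^{-2}-\omega_j^{-2}}\qquad(j\ge2). \tag{18}$$

*Proof:* Cover $\omega_1,\dots,\omega_n$ by cells $(g/2,g]$, starting with $g=\omega_n$. If $\omega'$ is the largest width not yet covered, put $\nu=\lfloor g/(2\omega')\rfloor\ge1$ and give the next cell the right endpoint $g'=g/(2\nu)$. This cell contains $\omega'$, since $1\le g'/\omega'<1+1/\nu$. Successive cell endpoints have integer ratios.

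Let $\Theta$ be uniform on $[0,1]$. For $\omega$ in a cell $(g/2,g]$, set $\tilde\omega=g/2$ if $\Theta<\log_2(g/\omega)$, and $\tilde\omega=g$ otherwise. Outside the cells, set $\tilde\omega=\omega$. This map is nondecreasing. For any function $f$, the mean $\mathbb Ef(\tilde\omega)$ replaces $f$ on each cell by its chord in the variable $\ln\omega$. In particular, $\mathbb E\ln\tilde\omega=\ln\omega$.

Every point in the cell of $\omega$ is at least $\omega/2$. By Lemma 1(b), the slope of $\mathbb Eu(\tau\tilde\omega/\sigma)$ in $\ln\omega$ is therefore at least $(1+2\sigma/\omega)^{-2}$. This proves (17).

For (18), put $F(\omega)=\mathbb E[1/\tilde\omega]$, which is at least $1/\omega$ by Jensen's inequality. Let $\omega'=\omega_{j-1}$, $\omega=\omega_j$ and $r=\omega/\omega'$. The first bound in Lemma 1(b) gives $G_j\ge\ln r-\kappa\sigma(F(\omega')-F(\omega))$. So it suffices to show that

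$$\omega'\big(F(\omega')-F(\omega)\big)\le\sqrt{1-r^{-2}}. \tag{19}$$

Let $g'$ be the right endpoint of the cell of $\omega'$, and put $x=g'/\omega'$. Then

$$\omega'F(\omega')=\frac{1+\log_2x}{x}\le\min\{1.07,\ 1+0.45(1-1/x)\}.$$

We bound the left side of (19) in three cases.

- If $r\le2$, it is at most $(1-1/r)/\ln2$, since $|F'(y)|\le1/(y^2\ln2)$ for almost all $y$.
- If $2<r\le10$, it is at most $1.07-1/r$.
- If $r>10$, then $\omega'$ started a new cell, and $1-1/x<1/(\nu+1)<2/r$. The left side is then at most $1-0.1/r\le1-r^{-2}$.

In each case, the bound is at most $\sqrt{1-r^{-2}}$. ∎

*Outer bound.* Take a tuple with equality in (1). Following Bergmans [3], define $0=a_0\le a_1\le\dots\le a_L$ by

$$R_l=\frac12\ln\frac{\sigma_l^2+a_l^2}{\sigma_l^2+a_{l-1}^2}.$$

Induction with (3) gives $\sigma_l^2+a_l^2\le\mathsf P(Y_l|U_{l+1})$. In particular, $a_L\le A/2$ by the variance bound. Degradedness gives $R_{l+1}+\dots+R_L\le I(U_{l+1};Y_l)$. Hence, by (4),

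$$a_l\,e^{R_{l+1}+\dots+R_L}\le\sqrt{\mathsf P(Y_l)}\le\sigma_l+A/\tau. \tag{20}$$

*Choice of widths.* Fix $\kappa_1>\kappa$. Take $T>1$ so large that, with $\Gamma_0=5T$,

$$\frac{\kappa_1^2}{1+\kappa_1^2/\Gamma_0^2}\ge\kappa^2(1+T^{-2})+\frac{2\kappa\kappa_1}T. \tag{21}$$

Split each interval $[a_{l-1},a_l]$ into a *low* piece below $T\sigma_l$ and a *high* piece above it, and discard pieces of length zero. A piece $[a',a]$ of user $l$ has noise level $\sigma=\sigma_l$ and target rate

$$R=\frac12\ln\frac{\sigma^2+a^2}{\sigma^2+a'^2}.$$

The target rates of user $l$ add up to $R_l$. Assign width 0 to the point 0. If $a'$ has width $\omega'$, give $a$ the width $\omega$ defined by

$$\omega=(\omega'-\Gamma_0a')e^R+\Gamma_0a\quad\text{(low piece)},\qquad \Big(\frac\omega a\Big)^2=\Big(\frac{\omega'}{a'}\Big)^2+\kappa_1^2\quad\text{(high piece)}.$$

The first piece is low and ends with $\omega/a=\Gamma_0$. Later low pieces keep $\omega/a\ge\Gamma_0$ and do not increase this ratio, since $e^R\le a/a'$. There are at most $L$ high pieces. So the widths increase, and

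$$\Gamma_0^2\le(\omega/a)^2\le\Gamma_0^2+L\kappa_1^2. \tag{22}$$

Apply Lemma 5 to these widths. We show that each piece obtains a rate $G\ge R$.

*Low pieces.* Let $\omega(t)$ be the width that the low-piece rule assigns to an endpoint $t\in(a',a]$. Differentiation gives

$$\frac{d\omega}{\omega}=\Big(1+\frac{\Gamma_0\sigma^2}{t\omega}\Big)\frac{t\,dt}{\sigma^2+t^2}.$$

We have $\Gamma_0\sigma/t\ge5$, $\omega\ge\Gamma_0t$ and $\Gamma_0\ge5$. These imply $\Gamma_0\sigma/t\ge4+4\sigma/\omega$, so the parenthesis is at least $(1+2\sigma/\omega)^2$. By (17), $G\ge\int_{a'}^a t\,dt/(\sigma^2+t^2)=R$.

*High pieces.* Put $\Gamma=\omega'/a'$ and $d=\sigma^2(a'^{-2}-a^{-2})$. Since $a\ge a'\ge T\sigma$,

$$R\le\ln\frac a{a'}-\frac{d}{2(1+T^{-2})},\qquad \sigma\sqrt{\omega'^{-2}-\omega^{-2}}\le\frac{\sqrt d}\Gamma+\frac{\kappa_1}{T\Gamma^2}.$$

Substitute these into (18) and minimize over $d$. This yields

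$$G-R\ge\frac12\ln\Big(1+\frac{\kappa_1^2}{\Gamma^2}\Big)-\frac{\kappa^2(1+T^{-2})}{2\Gamma^2}-\frac{\kappa\kappa_1}{T\Gamma^2}.$$

The right side is nonnegative by (21), since $\Gamma\ge\Gamma_0$ and $\ln(1+y)\ge y/(1+y)$.

*The peak.* Averaging (16) over the random widths at $a_1,\dots,a_L$ now shows that $(R_1,\dots,R_L)\in\mathcal E(\tau\omega_{\max})$, where $\omega_{\max}$ is the width at $a_L$. If there is no high piece, then $\omega_{\max}=\Gamma_0a_L$.

Otherwise, the last high piece ends at some $a_l\ge T\sigma_l$. For this $l$, (20) gives

$$a_le^{R_{l+1}+\dots+R_L}\le\frac{A}{\tau(1-1/T)}.$$

Each later piece is low and multiplies $\omega-\Gamma_0a$ by $e^R$. With (22) and $a_L\le A/2$, we obtain in both cases

$$\frac{\tau\omega_{\max}}A\le\frac{\sqrt{\Gamma_0^2+L\kappa_1^2}}{1-1/T}+\frac{\tau\Gamma_0}2.$$

The right side depends on neither the channel nor the rate tuple, so it bounds $\gamma_L$. Hence $\limsup_L\gamma_L/\sqrt L\le\kappa_1/(1-1/T)$. Letting $T\to\infty$ and then $\kappa_1\downarrow\kappa$ completes the proof.
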